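# Infinitely Many Apexes in the Minimum Time Solution for a Drag-Free Vehicle in a Narrow or Long Circular Bend

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum time problem for a point-mass vehicle on a road is studied with the path and the speed optimised together. The accelerations range over a convex set, such as a friction ellipse, whose lateral maximum lies at pure cornering, where the boundary is smooth and has nonzero curvature. The circuit contains a circular bend that opens at both ends, for example into straights or clothoids, and in which the fixed-path solution holds the limit speed.

We prove that, without drag and on a sufficiently narrow road, every optimal lap touches the inner edge at infinitely many isolated points. They accumulate at both ends of an arc of exactly steady cornering, with the universal ratio $\varrho=0.3194\ldots$ given by $\varrho+1/\varrho=1+\sqrt6$. The same holds, for the friction circle, for rest-to-rest motion through a sufficiently large angle around an annulus of any width. In these cases no finite chain of clothoids or other analytic arcs is optimal. With linear and quadratic drag of size $\delta\to0$ on the narrow circuit, the number of apexes near the steady arc is finite and asymptotic to $2\log(1/\delta)/\log(1/\varrho)$.

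## 1. Introduction and Motivation

Since Dubins [7], a recurring aim in motion planning has been to describe optimal trajectories as finite chains of explicit arcs. For a vehicle with limited acceleration this works well when the path is prescribed. Bertolazzi and Frego [2] solve the longitudinal problem with laminar and aerodynamic drag, with formulas that remain accurate as the drag vanishes. Lateral limits are included in [8, 12], and the optimal speed is characterised as the greatest feasible profile in [4].

When the path is free, lists of primitives are known in the obstacle-free plane [1], while the problem on a road is solved numerically [13]. The paper [2] closes by proposing to assemble the time optimal trajectory on a road from clothoids. This raises the question whether the true optimum consists of finitely many pieces at all.

We show that it need not, even on an oval made of two straights and two semicircles. For a drag-free vehicle with a friction ellipse and a narrow enough road, every optimal lap has infinitely many apexes. A small drag leaves finitely many of these, but their number diverges in the limit $c_0,c_1\to0$ that motivates [2]. The precise hypotheses are in Section 2. They allow the asymmetric longitudinal bounds of [2], but exclude a rectangular acceleration set.

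Accumulation of infinitely many arcs goes back to Fuller [9, 16]. In motion planning it is known when higher derivatives are bounded, such as the angular acceleration [11] or the snap [15]. The closest earlier work is that of Robbins [10], who found geometric sequences of contacts for a state constraint of *third* order. His example is the limit problem of Section 4, and its self-similar solution is his.

The edge of a road is a constraint of *second* order. However, in steady cornering the lateral acceleration is at its maximum, so to first order the vehicle can move sideways only by changing its speed. This adds one integration. To obtain a theorem about every optimal lap from this observation, we must prove that steady cornering is reached exactly and that a non-chattering junction, which exists locally, cannot occur. We borrow De Giorgi's iteration [6] and the blow-up method for obstacle problems [3].

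Section 2 states the problem and the results. Section 3 shows that steady cornering is reached in finite time. Section 4 derives and solves the limit problem, and Section 5 transfers its solution to the vehicle. Section 6 completes the drag-free case and Section 7 treats the drag. The last section contains the conclusions.

## 2. The Optimal Control Problem

We identify the plane with $\mathbb C$ and write a dot for the Euclidean product. The position $z$, heading $\theta$ and speed $v$ obey

$$z'=ve^{i\theta},\qquad \theta'=b/v,\qquad v'=a-D(v),\qquad (a,b)\in U,\tag{1}$$

where $D(v)=c_0v+c_1v^2$ and $c_0,c_1\ge0$. The last equation is the Riccati equation of [2].

Let $\Gamma$ be an oriented simple closed $C^1$ curve made of finitely many $C^3$ pieces, with curvature $\kappa(s)$, positive in left turns. Let $y$ be the signed distance from $\Gamma$, positive on the right. The road is $\{0\le y\le w\}$. A *lap* is a periodic motion (1) with $v>0$ that stays on the road and goes round it once in the direction of $\Gamma$. It is *optimal* if its period $T$ is minimal. We assume:

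**(H1)** $U$ is compact and convex, with the origin in its interior. The maximum of $b$ on $U$ is attained at a point with $a=0$, near which $\partial U$ is $C^\infty$ with nonzero curvature.

**(H2)** $\Gamma$ contains a left-turning circular arc with two ends, called *the bend*. On leaving the bend through either end, $\kappa$ jumps down, or is continuous and starts to decrease with nonzero slope.

We choose units in which the bend has radius $1$ and $\max_Ub=1$, and put $\delta=c_0+c_1$.

Call a Lipschitz function $e\ge0$ of $s\in\mathbb R$ *feasible* if $(e'/2,\kappa e)\in U$ almost everywhere. Feasible functions are uniformly bounded and equi-Lipschitz. They include small constants, and are closed under maxima and locally uniform limits. Hence there is a greatest one, $V^2$, which is positive and periodic. This $V$ is the drag-free fixed-path solution (compare [4]). Our last assumption is:

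**(H3)** $V=1$ on some subarc of the bend.

Hypothesis (H1) holds for a friction ellipse, also when it is cut by asymmetric longitudinal bounds. Hypothesis (H3) holds whenever $0\le\kappa\le1$.

A *contact* is a time at which $y=0$, and an *apex* is a connected component of the set of contacts. A *steady arc* is a maximal interval $[t_-,t_+]$, with $t_-<t_+$, during which the vehicle is in the bend with $y=0$ and $v=1$. Define $\varrho\in(0,1)$ by

$$\varrho+1/\varrho=1+\sqrt6 .$$

We say that the steady arc *chatters* if both ends are interior to the bend and the following holds at $t_+$ and, symmetrically, at $t_-$. The contacts just after $t_+$ form a sequence $t_n\downarrow t_+$, and

$$\frac{t_{n+1}-t_+}{t_n-t_+}\to\varrho,\qquad \frac{d_{n+1}}{d_n}\to\varrho^6,\qquad\text{where } d_n=\max_{[t_{n+1},t_n]}y .$$

**Theorem 1.** *Assume (H1)–(H3) and $\delta=0$. There is $w_0=w_0(\Gamma,U)>0$ such that, for $0<w\le w_0$, optimal laps exist, every optimal lap has a steady arc, and each of its steady arcs chatters.*

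**Theorem 2.** *Let $0<w\le\infty$ and $r_0,r_1\in(1,1+w)$. Consider motions with $|z''|\le1$ and $1\le|z|\le1+w$ that go from rest at $r_0$ to rest at $r_1e^{i\Phi}$, while the polar angle increases by $\Phi$. For all sufficiently large $\Phi$, every minimum time motion has a steady arc on the unit circle, and each of its steady arcs chatters.*

**Theorem 3.** *Assume (H1)–(H3) and fix $0<w\le w_0$. Let $z_j$ be optimal laps with $0<\delta_j\to0$. There is a subsequence converging in $C^1$ to a drag-free optimal lap $z$, with the following property. For every steady arc $[t_-,t_+]$ of $z$ and every sufficiently small $\eta>0$, the number $n_j$ of apexes of $z_j$ in $[t_--\eta,t_++\eta]$ is finite for large $j$, and*

$$n_j=(2+o(1))\,\frac{\log(1/\delta_j)}{\log(1/\varrho)} .$$

**Remark 1.** A compact real-analytic arc either lies on a given circle or meets it finitely often. In Theorems 1 and 2, therefore, every finite chain of segments, circles, clothoids or other analytic arcs is strictly slower than the optimum, whatever speed profile is used on it.

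Below, $C$ and $c$ denote positive constants that may change from line to line.

**Lemma 4.** *Optimal laps exist for small $w$ and $\delta$. As $(w,\delta)\to0$ they converge in $C^1$, up to a time shift, to the motion along $\Gamma$ with speed $V$. For fixed small $w$ and $\delta\to0$, a subsequence converges in $C^1$ to a drag-free optimal lap.*

*Proof.* Let $T_0=\oint ds/V$. Since $0$ is interior to $U$, a drag-free lap slowed uniformly by a factor $1+C\delta$ is a lap with drag. In particular $\inf T\le(1+C\delta)T_0$.

Laps of bounded period have bounded speed and acceleration, because $v'\le C$ and $\oint|b|/v\,dt\ge2\pi$. Take laps with $(w,\delta)\to0$ and $\limsup T\le T_0$. A subsequence converges in $C^1$ to a motion $\Gamma(s(t))$. On a maximal interval where $s'>0$, regard $s'^2$ as a function of $s$ and extend it by zero. It is feasible by convexity of $U$, so $s'\le V(s)$ everywhere. Thus $\lim T\ge\oint s'/V\,dt=T_0$, and equality forces $s'=V(s)$.

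Consequently, nearly optimal laps have $v\ge\frac12\min V$ when $w$ and $\delta$ are small. Compactness and convexity give existence. Together with the slowing argument, they also give the last claim. ∎

We use the Maximum Principle with state constraints [14, Ch. 9]. Its Hamiltonian is

$$H=v\,\lambda\cdot e^{i\theta}+Pb/v+Q\,(a-D(v)).$$

An optimal lap admits periodic costates $(\lambda,P,Q)\not\equiv0$, with $\lambda$ of bounded variation and $P,Q$ Lipschitz. It also admits measures $\mu,\tilde\mu\ge0$, carried by $\{y=0\}$ and $\{y=w\}$ respectively, such that

$$d\lambda=-\nabla y\,(d\mu-d\tilde\mu),\qquad P'=-\partial_\theta H,\qquad Q'=-\partial_vH .$$

The control maximises $H$, and $H$ is constant. A solution of these conditions on an interval is an *extremal*.

Set $p=(Q,P/v)$, $R=Qv$ and $h=\max_Up\cdot(a,b)$. Then $h\ge c|p|$, and differentiation gives

$$R'=2h-H-c_0R.\tag{2}$$

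If $p\equiv0$, the adjoint equations give $\lambda\equiv0$, which is excluded. We may therefore normalise $\oint h\,dt=T$. For $\delta=0$, equation (2) then gives $H=2$.

In the bend, put the origin at the centre and write

$$z=(1+y)e^{i\varphi},\qquad \chi=\varphi+\tfrac\pi2-\theta,\qquad \omega=\varphi'=\frac{v\cos\chi}{1+y},\qquad \Lambda=\lambda\cdot e^{i\varphi}.$$

The quantity $M=P+\lambda\cdot iz$ is constant there, and

$$\begin{aligned}
&y'=v\sin\chi,\qquad \chi'=\omega-b/v,\qquad P'=\Lambda v\cos\chi-(M-P)\omega\tan\chi,\\
&d\Lambda=\frac{(M-P)\omega}{1+y}\,dt-d\mu+d\tilde\mu,\qquad H=\Lambda v\sin\chi+(M-P)\omega+h-QD .
\end{aligned}\tag{3}$$

Inside a steady arc with $\delta=0$ and $H=2$, the maximality of the control $(0,1)$ gives $Q=0$. Then (2) and (3) give $P=1$, $\Lambda=0$ and $M=2$.

## 3. Steady Cornering is Reached in Finite Time

An extremal that stays close to steady cornering must coincide with it for a while. Contacts with both edges are allowed here.

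**Proposition 5.** *Let $\delta=0$ and $H=2$. For all $\ell,K>0$ there is $\varepsilon_0=\varepsilon_0(\ell,K,U)>0$ with the following property. Suppose an extremal is in the bend during an interval $I$ of length $\ell$, with $\int_Ih\le K$ and $y+|\chi|+|v-1|\le\varepsilon_0$ on $I$. Then $y=0$ and $v=1$ on the middle quarter of $I$.*

*Proof.* Put $m=1-b\ge0$ and $g=h-P/v\ge0$. For an interval $J\subset I$ define

$$E=E(J)=\int_J(y+m+g)\,dt,\qquad \varepsilon=\varepsilon(J)=\sup_J\,(y+|\chi|+|v-1|).$$

By (H1), $m\ge ca^2$. Let $\alpha$ be the angle between $p$ and $(0,1)$. The set $U$ contains a disc tangent to its boundary at $(0,1)$, so $g\ge c|p|\alpha^2$. Also $|Q|+|p||a|\le C|p|\alpha$. The Cauchy–Schwarz inequality now gives

$$\int_J\big(|Q|+(1+|p|)|a|\big)\,dt\le CE^{1/2}.\tag{4}$$

*Step 1: an almost monotone quantity.* Let

$$W=\Lambda y-(P-1)\tan\chi+R\log v .$$

By (2) and (3), the terms containing $\Lambda$ cancel in $dW$, leaving

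$$dW=y\,d\tilde\mu+\Big[(M-P)\omega\Big(\frac y{1+y}+\tan^2\chi\Big)-\frac{(P-1)\chi'}{\cos^2\chi}+2(h-1)\log v+Qa\Big]dt .$$

Substitute $\chi'=2(v-1)-y+m/v+O(\varepsilon^2)$, $h=P/v+g$ and $Qa=g+Pm/v$. With $\Sigma=1+|M|+|p|$, this gives

$$dW=y\,d\tilde\mu+\big[(M-1)y+m/v+(1+2\log v)g+O(\Sigma\varepsilon^2)\big]dt.\tag{5}$$

Let $\psi$ be a test function supported in $J$. Use $\Lambda=P'/(v\cos\chi)+O(\Sigma\varepsilon)$ to integrate $\psi'\Lambda y$ by parts, and apply (4). We obtain

$$\int\psi\,dW=-\int\psi'W=\int(P-1)F+\|\psi\|_{C^2}\,O\big((1+|M|)\varepsilon^2+\varepsilon E^{1/2}\big),\tag{6}$$

where $F=2\psi'\tan\chi+\psi''y$.

*Step 2: initial smallness.* Take $J=I$ and a fixed $\psi\ge0$ equal to $1$ on the middle half $I'$. Since $E(I)\le C$, equations (5) and (6) give

$$\int\psi\,\big(y\,d\tilde\mu+(m+g)\,dt\big)\le C\varepsilon_0(1+|M|).$$

The formula for $H$ in (3) gives

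$$d(\Lambda y)=y\,d\tilde\mu+[\,2-M-g+O(\Sigma\varepsilon_0)\,]\,dt .$$

Testing this with $\psi$ in the same way yields $|2-M|\le C\varepsilon_0(1+|M|)$. Hence $M=2+O(\varepsilon_0)$ and $E(I')\le C\varepsilon_0$.

*Step 3: pointwise bounds.* Let $J\subset I'$ contain the middle quarter. We may assume $E>0$. Since $y\ge0$ and $|y''|\le C$ on $I$, we have $y'^2\le Cy$ on $I'$. Thus $\sqrt y$ is Lipschitz there, and $\sup_Jy\le CE^{2/3}$. Moreover,

$$y''=a\sin\chi+\frac{v^2\cos^2\chi}{1+y}-b\cos\chi=v^2-1+O(y+m).$$

Average this against a bump function on a subinterval of $J$ of length $\vartheta$. On that subinterval $v$ oscillates by at most $\int|a|\le C(\vartheta E)^{1/2}$. Therefore

$$\sup_J|v-1|\le C\big(E^{2/3}\vartheta^{-2}+E\vartheta^{-1}+(\vartheta E)^{1/2}\big).$$

With $\vartheta=E^{1/15}$ the right side is $O(E^{8/15})$. Then $\int_J|y''|\le CE^{8/15}$, while the mean of $y'$ is $O(E^{2/3})$. We conclude that

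$$\varepsilon(J)\le CE^{8/15}.\tag{7}$$

Let $J_d$ be $J$ with a length $d$ removed at each end. From $R'\ge-2$ and $\int_J|R|\le CE^{1/2}$ we also get $|R|\le Cd^{-1}E^{1/4}$ on $J_{d/2}$.

*Step 4: iteration.* Choose $\psi\ge0$ supported in $J_{d/2}$ and equal to $1$ on $J_d$, with $\|\psi\|_{C^3}\le Cd^{-3}$. Then $|F|\le Cd^{-3}\varepsilon$ and $|F'|\le Cd^{-3}(\varepsilon+m)$. By (2),

$$P-1=R'/2+O(g+|p|\varepsilon).$$

One more integration by parts gives

$$\Big|\int(P-1)F\Big|\le Cd^{-4}\big(\varepsilon E^{1/2}+E^{5/4}+\varepsilon^2\big).$$

Combining this with (5)–(7),

$$E(J_d)\le Cd^{-4}E(J)^{31/30}.$$

Start from $I'$ and remove the lengths $2^{-n}\ell/16$, $n\ge0$, in turn. The energies satisfy $E_{n+1}\le C16^nE_n^{31/30}$. For small $\varepsilon_0$, induction gives $E_n\le16^{-30n}E_0$. So $y=m=0$ on the middle quarter, and (3) gives $v=1$ there. ∎

## 4. Analytic Solution of the Limit Problem

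We now allow a small drag, normalise $M=2$, and consider extremals near steady cornering that do not touch the outer edge.

Put $\beta=R/P$. For $P>0$ and small $\beta$, the maximising control is a smooth function $(a(\beta),b(\beta))$. It satisfies $a(0)=0$ and $b'(\beta)=-\beta a'(\beta)$, and $\nu=a'(0)>0$ is the radius of curvature of $\partial U$ at $(0,1)$. By (2) and (3), $X=(y,\chi,v,\beta,P,\Lambda)$ satisfies $dX=f\,dt-(0,\dots,0,1)\,d\mu$, where

$$\begin{aligned}
&f_1=v\sin\chi,\qquad f_2=\omega-b/v,\qquad f_3=a-D(v),\\
&f_4=(\beta a+b)/v+c_1v\beta-\big[(2-P)\omega+\Lambda v\sin\chi+\beta f_5\big]/P,\\
&f_5=\Lambda v\cos\chi-(2-P)\omega\tan\chi,\qquad f_6=(2-P)\omega/(1+y).
\end{aligned}$$

At $X^0=(0,0,1,0,1,0)$ with $\delta=0$, the derivatives $\partial f_i/\partial X_{i+1}$ equal $1,2,\nu,2,1$, and $\partial f_i/\partial X_j=0$ for $j>i+1$. The implicit function theorem gives a point $X^*=X^0+O(\delta)$ at which $y=0$ and $f_1=\dots=f_5=0$. It has $\chi^*=\Lambda^*=0$ and

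$$\sigma:=\beta^*/2=\delta/(2\nu)+O(\delta^2).$$

In the coordinates

$$x=\Big(\frac y{4\nu},\ \frac\chi{4\nu},\ \frac{v-v^*}{2\nu},\ \frac{\beta-\beta^*}2,\ P-P^*,\ \Lambda\Big)$$

the system becomes

$$\begin{aligned}
&x_1'=x_2+e_1,&&x_2'=x_3+\sigma x_4+e_2,&&x_3'=x_4+e_3,\\
&x_4'=x_5-\sigma x_6+e_4,&&x_5'=x_6+e_5,&&dx_6=(1+e_6)\,dt-d\mu ,
\end{aligned}\tag{8}$$

with $e_i$ smooth in $(x,c_0,c_1)$.

Observe that $f_1$ is divisible by $\chi$, that $f_2$ and $f_3$ do not contain $P$ or $\Lambda$, and that $f$ is affine in $\Lambda$. Two bounds follow.

First, give $x_j$ the weight $7-j$ and $c_0,c_1$ the weight $1$. Then every monomial in the Taylor series of $e_i$ has weight at least $7-i$.

Second, for $i\le5$ and with $x_7=0$,

$$|x_i'-x_{i+1}|\le C\big(|x_1|+\dots+|x_i|+(\sigma+|x|)|x_{i+1}|+\sigma|x_{i+2}|\big),\tag{9}$$

with the additional term $Cx_4^2$ when $i=2$.

Define $N=\max_i|x_i|^{1/(7-i)}$ and the rescalings $\xi_i(\tau)=r^{i-7}x_i(t_0+r\tau)$. Suppose $r\to0$ and $\sigma/r\to\gamma$. By the first bound, the rescaled errors are $O(r)$ on bounded sets, together with all their derivatives. The limit system is

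$$\xi_1'=\xi_2,\quad \xi_2'=\xi_3+\gamma\xi_4,\quad \xi_3'=\xi_4,\quad \xi_4'=\xi_5-\gamma\xi_6,\quad \xi_5'=\xi_6,\quad d\xi_6=d\tau-d\mu,\tag{10}$$

with $\xi_1\ge0$ and $\mu\ge0$ carried by $\{\xi_1=0\}$.

Locally bounded rescalings have a subsequence converging to a solution of (10). Indeed, $\xi_1,\dots,\xi_5$ are locally equi-Lipschitz and $\xi_6-2\tau$ is nonincreasing. The first five components converge locally uniformly, and the measures converge weakly. The sixth converges almost everywhere, and locally uniformly on open intervals where its limit is continuous.

**Lemma 6.** *There are $L,\bar r>0$ such that, if a solution of (8) has $N\le r\le\bar r$ on an interval, then $N\le\sigma/2$ on that interval with a length $2Lr$ removed at each end.*

*Proof.* We first show that a bounded solution of (10) on $\mathbb R$ vanishes. Direct computation gives

$$\big(\xi_6\xi_1-\xi_5\xi_2+\xi_4\xi_3+\gamma\xi_3\xi_5\big)'=\xi_1+\xi_4^2 .$$

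The right side is therefore integrable. By uniform continuity, $\xi_1$ and $\xi_4$ tend to zero at $\pm\infty$, and then so do $\xi_2$ and $\xi_3$. The bracket thus tends to zero at both ends, so $\xi_1=\dots=\xi_4=0$. Finally $\xi_5=\gamma\xi_5'$, and boundedness gives $\xi_5=\xi_6=0$.

Next, there are $L,\bar r$ such that $r\le\bar r$, $\sigma\le2r$ and $N\le r$ on $[t-Lr,t+Lr]$ imply $N(t)\le r/2$. Otherwise, rescalings with $L\to\infty$ and $r\to0$ would converge to a nonzero bounded solution on $\mathbb R$. Apply this with $r,r/2,r/4,\dots$ for as long as these numbers are at least $\sigma/2$. ∎

For $\gamma=0$, system (10) says that $u=\xi_1$ satisfies $u^{(6)}=1-\mu$. This is Robbins' problem [10], and we verify its self-similar solution for completeness. Set

$$A=\frac3{2+5\varrho^2+2\varrho^4}\in(1,\tfrac32),\qquad B=\varrho^4A,$$

$$720\,Y(\tau)=\tau^2(1-\tau)^2\big[(1-\tau)(A-\tau)+B\tau\big]\qquad(0\le\tau\le1).$$

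Extend $Y$ by $Y(1+\varrho\tau)=\varrho^6Y(\tau)$, and by zero for $\tau\ge1/(1-\varrho)$.

**Lemma 7.** *The function $Y$ solves (10) with $\gamma=0$ on $(0,\infty)$. It is positive on $(0,1)$, it has $Y''(0),Y''(1)>0$, and its measure has an atom at $1$.*

*If a solution $u$ on $\mathbb R$ with $\gamma=0$ vanishes at $0$ and for all large $\tau$, then on $[0,\infty)$ either $u=0$ or $u(\tau)=\alpha^6Y(\tau/\alpha)$ for some $\alpha>0$.*

*Proof.* Positivity follows from $A>1$ and $B>0$, and $Y^{(6)}=1$ on each polynomial piece. Continuity of the second, third and fourth derivatives at $1$ amounts to

$$B=\varrho^4A,\qquad 1+3B-A=\varrho^3(B-3A-1),\qquad 3B-2A+3=\varrho^2(3A-2B+3).$$

The first and third equations hold by the definitions of $B$ and $A$. With $q=\varrho+1/\varrho$, the second reduces to $(q+1)(q^2-2q-5)=0$, which holds for $q=1+\sqrt6$. Furthermore,

$$Y^{(5)}(1-)=\frac{3+B-A}6>0>\frac{\varrho(B-A-3)}6=Y^{(5)}(1+),$$

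so the atom is positive. Scaling handles the other junctions and the accumulation point.

For uniqueness, note that $u'(0)=0$ and $u''(0)\ge0$. Let $\hat u$ be the rescaling of $Y$, or the zero function, with $\hat u''(0)=u''(0)$, and let $\hat\mu$ be its measure. Three integrations by parts on $(0,\infty)$ give

$$-\int(u'''-\hat u''')^2=\int(u-\hat u)\,d(\hat\mu-\mu)=\int u\,d\hat\mu+\int\hat u\,d\mu\ge0 .$$

Hence $u=\hat u$. ∎

**Remark 2.** The function $\max(\tau,0)^6/720$ also solves Robbins' problem, and it leaves the edge with no further contact. Local analysis therefore cannot prove chattering. This exit is excluded by global arguments in Section 6.

## 5. The Apexes near the Ends of a Steady Arc

Let $z$ be a drag-free extremal with $H=2$, and let $[t_-,t_+]$ be a steady arc whose ends are interior to the bend. We work at $t_+$. The substitution $(t,x_i)\mapsto(-t,(-1)^{i-1}x_i)$ only changes the sign of the $\sigma$-terms in (8), so the same proofs apply at $t_-$.

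**Lemma 8.** *The measure $\mu$ has no atom at $t_\pm$. Hence $x(t)\to0$ as $t\to t_\pm$.*

*Proof.* An atom of mass $\mu_0>0$ at $t_+$ gives $x_5=-\mu_0\tau+o(\tau)$, where $\tau=t-t_+\downarrow0$. The variable $\Lambda$ is bounded, and enters $f_4$ only multiplied by $\sin\chi$ or $\beta$. Thus, for $i\le4$,

$$x_i'=(1+o(1))x_{i+1}+O(|x_1|+\dots+|x_i|),$$

with an additional $O(x_4^2)$ for $i=2$. Four successive integrations give $x_1=-\mu_0\tau^5/120+o(\tau^5)<0$, which is impossible. ∎

To treat the drag at the same time, we also allow an *approximating sequence*. This is a sequence of extremals $z_j$ with $0<\delta_j\to0$ and $M=2$ that converges to $z$ near the steady arc. The convergence is uniform for the state and for $P,Q$, and almost everywhere for $\lambda$.

By Lemma 8 and the monotonicity of $x_6-2t$, the function $N$ of $z_j$ is arbitrarily small on $[t_--\eta,t_++\eta]$ when $\eta$ is small and $j$ is large. Define the *core* $(t_j^-,t_j^+)$ as the maximal open interval around $(t_-+t_+)/2$ on which $N\le\sigma_j$. Lemma 6 and the maximality of the steady arc show that the core exists for large $j$, and that $t_j^\pm\to t_\pm$. The core of $z$ itself, for which $\sigma=0$, is $(t_-,t_+)$.

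The next two statements hold uniformly for $z$ and for all $z_j$ with $j$ large. We write $t^*$ for the right end of the core.

**Lemma 9.** *There are $s_0,C>0$ such that, for $0<s\le s_0$,*

$$\sup_{[t^*,t^*+s]}N\le C(\sigma+s),\qquad\text{and}\qquad \sup_{[t^*,t^*+s]}N>\frac s{4L}\quad\text{if } s\ge4L\sigma .$$

*Proof.* If the lower bound failed, Lemma 6 with $r=s/(4L)$ would extend the core to $t^*+s/2$.

For the upper bound, fix a small $\eta_0$. Choose $s_0\le\eta_0$ so that $|x|\le\eta_0$ on $[t^*,t^*+s_0]$. For $\sigma/\eta_0\le s\le s_0$ put

$$\mu_s=\mu([t^*,t^*+s]),\qquad S=\max_i\ s^{i-6}\sup_{[t^*,t^*+s]}|x_i| .$$

On this interval $|x_4|\le C\eta_0s$, so (9) gives $|x_i'-x_{i+1}|\le C\eta_0s^{5-i}S$.

Integrate from $t^*$, where $|x_i(t^*-)|\le\sigma^{7-i}$. We get $S\le8s+\mu_s+C\eta_0S$, and hence $S\le16s+2\mu_s$. Integrating again, now keeping the sign of $\mu$, we find

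$$0\le x_1(t^*+s)\le Cs^6+C\eta_0s^5S-\frac{(s/2)^5}{120}\,\mu_{s/2}.$$

For small $\eta_0$ this gives $\mu_{s/2}\le Cs+\mu_s/4$. Iterating down from $s_0$ yields $\mu_s\le Cs$. So $S\le Cs$ and $N\le Cs$. Smaller values of $s$ are covered by the value $s=\sigma/\eta_0$. ∎

**Proposition 10.** *Let $t^*+r$ be a contact, with $r>0$ and $\sigma/r$ small enough. Then $y''>0$ at this contact, so it is isolated. The preceding contact $t^*+r'$ carries an atom of $\mu$. As $r\to0$ and $\sigma/r\to0$,*

$$r'/r\to\varrho,\qquad r^{-6}\max_{[t^*+r',\,t^*+r]}y\to4\nu(1-\varrho)^6\max Y .$$

*Proof.* It suffices to prove the claims along a subsequence of any sequence with $r\to0$ and $\sigma/r\to0$. Rescale about $t^*$ by $r$. By Lemma 9, a subsequence converges to a solution $\xi$ of (10) on $\mathbb R$ with $\gamma=0$. It vanishes for $\tau<0$ and has $\xi_1(1)=0$.

The limit does not vanish identically on any interval $(0,\tau_0)$. Otherwise the convergence would be uniform near $0$, contrary to the lower bound of Lemma 9. Lemma 7, applied to $\xi_1(1-\tau)$, now gives

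$$\xi_1(\tau)=(1-\varrho)^6\,Y\Big(\frac{1-\tau}{1-\varrho}\Big)\qquad(\tau\le1).$$

This function is positive on $(\varrho,1)$ and has positive second derivative at $\varrho$ and at $1$. Its measure has an atom at $\varrho$.

The rescaled $x_1$ converges in $C^2$, because $y''$ depends only on $x_1,\dots,x_4$ and the drag. So there is at most one contact near each of $\varrho$ and $1$, and none between these neighbourhoods. Weak convergence of the measures forces a contact of positive mass near $\varrho$. ∎

In particular, a steady arc with ends interior to the bend chatters as soon as contacts accumulate at each end from outside.

## 6. The Optimal Control Problem without Drag

### 6.1. Proof of Theorem 1

Choose a time interval $I$ during which the fixed-path motion is strictly inside the subarc of (H3). We have $\int_Ih\le T\le T_0$. Lemma 4 and Proposition 5 therefore give a steady arc when $w$ is small.

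Let $[t_-,t_+]$ be any steady arc, and put $\tau=t-t_+$. It suffices to treat $t_+$, since time reversal combined with a reflection preserves the hypotheses. Along the whole road, let $\chi$ be the direction of $\Gamma$ minus $\theta$, and let $k=b/v^2$ be the curvature of the trajectory. Then

$$y'=v\sin\chi,\qquad \chi'=vZ,\qquad Z=\frac{\kappa\cos\chi}{1+\kappa y}-k .$$

By Lemma 4, $\chi\to0$ uniformly as $w\to0$. In particular $\chi=0$ whenever either edge is touched.

*The point $t_+$ is interior to the bend.* Since $P$ and $R$ are Lipschitz, $\beta=O(\tau)$ and $k=1+O(\tau^2)$. If the bend ended at $t_+$, (H2) would give $\kappa\le1-c\tau$. Then $Z<0$, and hence $y<0$, just after $t_+$. This is impossible.

*Contacts accumulate at $t_+$ from the right.* Suppose not. Fix a small $\tau_0$, independent of $w$. Let $t_1$ be the first contact after $t_+$, or $t_++\tau_0$ if that is earlier. The following estimates hold on $(t_+,t_1)$, with constants independent of $w$.

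By Lemma 8, $\lambda$ equals a unit vector plus $\int\nabla y\,d\tilde\mu$. Where the outer edge is touched, $\nabla y=-ie^{i\theta}$. The heading varies by less than $\pi/2$, so

$$P'=v\,\lambda\cdot(-ie^{i\theta})\ge-2,\qquad P\ge\tfrac12 .$$

While $\beta$ is small, (2) gives $|R'|\le CP$. Therefore

$$\beta\beta'=\beta R'/P-\beta^2P'/P\le C|\beta| .$$

It follows that $|\beta|\le C\tau$ throughout. Since $db/dt=-a'(\beta)\beta\beta'$, we obtain

$$|k-1|\le C\tau^2,\qquad k'\ge-C\tau,\qquad|\chi|\le C\tau.\tag{11}$$

Until it touches an edge or leaves the bend, the extremal solves (8) with $\mu=0$ and zero initial value. Thus $x_2\sim\tau^5/120$ and $x_1\sim\tau^6/720$. As $\chi>0$, it cannot touch either edge during this phase. As $y\le w$, it must leave the bend at a time $0<\tau_1\le Cw^{1/6}$, with $\chi>0$.

After $\tau_1$ we use (H2) and (11). If the curvature jumps, then $Z\le-c$. If it is continuous, then $Z(\tau_1)\le C\tau_1^2$ and $Z'\le-c$. In both cases $\chi'$ changes sign at most once, from positive to negative. Once $\chi$ is negative, it therefore keeps decreasing.

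A contact would require $\chi$ to be negative and then return to zero. Hence there is none, and $t_1=t_++\tau_0$. Integrating the bounds on $Z$ gives $\chi(t_1)\le-c\tau_0^2$ for small $w$. This contradicts $\chi\to0$.

Proposition 10 completes the proof. ∎

### 6.2. Proof of Theorem 2

Minimisers exist by compactness. We apply the Maximum Principle in the variables $(z,z')$, which remain regular at rest. The costate $\Pi$ of $z'$ is not identically zero, and

$$\Pi'=-\lambda,\qquad H=\lambda\cdot z'+|\Pi|,\qquad z''=\Pi/|\Pi|\ \text{ where }\Pi\ne0 .$$

Where $z'\neq0$, writing $\Pi=(Q+iP/v)e^{i\theta}$ gives an extremal as in Section 2, with $h=|\Pi|$. We have $(\Pi\cdot z')'=2|\Pi|-H$, and $z'$ vanishes at both ends. So we may normalise $H=2$ and $\int_0^Th=T$.

Let $r=|z|$, let $q=r\varphi'$, and let $u_r\ge-1$ be the radial component of $z''$. From $r''=q^2/r+u_r$ we obtain

$$\int_0^T\Big[(1+u_r)+\Big(1-\frac1r\Big)+\frac{(q-1)^2}r\Big]dt=2(T-\Phi).\tag{12}$$

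One admissible motion goes radially to the unit circle, accelerates along it with $v^2=\sin2s$ up to speed $1$, cruises, and finishes symmetrically. Hence $\Phi\le T\le\Phi+C$.

For large $\Phi$, at least $T/2$ disjoint unit intervals have $\int h\le4$. On one of them the integrand of (12) has integral $O(1/\Phi)$. Since $|z''|\le1$, the Arzelà–Ascoli theorem shows that $y+|\chi|+|v-1|\to0$ uniformly on that interval as $\Phi\to\infty$. Proposition 5 gives a steady arc.

Suppose that some steady arc is not followed by contacts accumulating at $t_+$. Rotate so that $z(t_+)=1$. By Lemma 8, $\Pi=-(1+i\tau)$ until an edge is touched again. With $\tau=\sinh u$, integration gives

$$z'=-u+i(2-\cosh u),\qquad z=\cosh u-u\sinh u+i\big(2\sinh u-\tfrac14\sinh2u-\tfrac u2\big),$$

$$z\cdot z'=\big(u^2+\tfrac{33}8\big)\sinh u-\tfrac u2\cosh u-u-\tfrac32\sinh2u+\tfrac18\sinh3u .$$

This odd function has no terms of degree $1$ or $3$. For odd $n\ge5$, the coefficient of $u^n/n!$ is

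$$n(n-1)-\frac n2+\frac{33}8-\frac32\,2^n+\frac{3^n}8 .$$

It equals $4$ for $n=5$. It is positive for $n\ge7$, since then $3^n>12\cdot2^n$.

So $z\cdot z'>0$ for all $\tau>0$. The vehicle can neither touch an edge again nor come to rest, a contradiction. Time reversal treats $t_-$, and Proposition 10 applies. ∎

## 7. The Effect of Laminar and Aerodynamic Drag

Fix $w\le w_0$, and let $z_j\to z$ be the subsequence given by Lemma 4.

**Lemma 11.** *A further subsequence is an approximating sequence for every steady arc of $z$.*

*Proof.* Normalise $\oint h=T$. The vector $\Pi=(Q+iP/v)e^{i\theta}$ is then bounded in $L^1$, and the adjoint equations give $\Pi'=-\lambda+O(|\Pi|)$.

Choose a smooth vector field $\Theta$ with $\Theta\cdot\nabla y\ge1$ on $\{y=0\}$ and $\Theta\cdot\nabla y\le-1$ on $\{y=w\}$. With $\zeta=\Theta(z_j)$,

$$\|\mu\|+\|\tilde\mu\|\le-\oint\zeta\cdot d\lambda=\oint\zeta''\cdot\Pi\,dt+O(1)\le C .$$

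The mean of $\lambda$ is also bounded. Hence $\lambda$ is bounded in $BV$ and $\Pi$ is bounded in the Lipschitz norm.

The theorems of Helly and Arzelà–Ascoli give convergent multipliers. The equations are affine in the control, so the limit is a multiplier for $z$, with $\oint h=T$ and $H=2$. By Theorem 1, $z$ has a steady arc, so $M_j\to2$. It remains to divide the multipliers by $M_j/2$. ∎

Proposition 10 describes the contacts at distances much larger than $\sigma$ from the core. We now show that the cascade stops at the scale $\sigma$. A *free arc* is an interval between two contacts on which $y>0$.

**Lemma 12.** *For every $K$, the number of free arcs of $z_j$ in $[t_j^--K\sigma_j,\ t_j^++K\sigma_j]$ is bounded as $j\to\infty$.*

*Proof.* By Lemma 9, $N\le C\sigma$ on this interval. Rescale with $r=\sigma$. The system is then (10) with $\gamma=1$, up to errors that are $o(1)$ with all their derivatives. For $u=\xi_1$ we have

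$$u''=\xi_3+\xi_4+o(1),\qquad u'''=\xi_4+\xi_5-\xi_6+o(1).$$

The exact expression for $u'''$ is affine in $\xi_6$. Consequently

$$du'''=F(\xi)\,d\tau+(1+o(1))\,d\mu,\qquad F=\xi_5-1+o(1).$$

By Lemma 6, $|\xi_5|\le\frac14$ on the rescaled core with a length $2L$ removed at each end. There $F<0$. By Rolle's theorem a free arc needs $u''''>0$ somewhere, so this part contains none. What remains has bounded length. It is therefore enough to bound the number of free arcs in an interval $J$ of small fixed length.

Put $\zeta=(R-\beta^*P^*)/(2\sigma^3)=\xi_4+\xi_5+o(1)$. The functions $(u,u',u'',u''',\xi_3,\zeta)$ form a coordinate system close to a linear one. Let $G(\xi_3,\zeta)$ be the value of $F$ when the first four coordinates are set to zero. Then $G=\xi_3+\zeta-1+o(1)$, and along the trajectory

$$\mathcal Lu:=u''''+\sum_{i=0}^3F_i(\tau)\,u^{(i)}=G+(1+o(1))\,\mu,\tag{13}$$

with uniformly bounded coefficients $F_i$.

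The derivative $\xi_3'$ is Lipschitz, with $\xi_3''=\xi_5-\xi_6+o(1)$. By (2) and $h=P(\beta a+b)/v$, the derivative $\zeta'$ is also Lipschitz, with $\zeta''=\xi_6+o(1)$. Thus $G$ is $C^{1,1}$ along the trajectory, and

$$G''=\xi_5+o(1)=1+G-u''+o(1).$$

Suppose $J$ contains a free arc. Then $u''$ vanishes somewhere in $J$, so it is small throughout $J$. If $G$ also has a zero in $J$, it is small there, and hence strictly convex. In every case $\{G>0\}\cap J$ has at most two components.

On a short interval, $\mathcal L$ has a Pólya factorisation [5]

$$\mathcal Lu=\rho_4(\rho_3(\rho_2(\rho_1(\rho_0u)')')')',\qquad\rho_i>0 .$$

The weights come from the Wronskians of the solutions with the initial data of $1,\tau,\tau^2/2,\tau^3/6$. These Wronskians stay positive for a uniform time because the $F_i$ are bounded. Rolle's theorem now gives two facts.

- On a free arc, $\mathcal Lu>0$ somewhere. So every free arc meets $\{G>0\}$.
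- On an interval where $G>0$, equation (13) shows that $(\rho_0u)'$ has at most three zeros. Three contacts would give five, so the interval meets at most three free arcs.

Hence $J$ contains at most six free arcs. ∎

*Proof of Theorem 3.* By Proposition 10, we may take $\eta$ so small that $y''>0$ at all contacts of $z$ in $(t_+,t_++\eta]$. Fix a small $\varepsilon>0$. Choose $s_1<\eta$ and $K$ so that Proposition 10 applies, with $|r'/r-\varrho|<\varepsilon$, whenever $K\sigma\le r\le s_1$.

By Theorem 1 and Proposition 10, $z$ has a contact $t_++r_1$, with $0<r_1<s_1$, that carries an atom. For large $j$, the lap $z_j$ has a contact close to it. Apply Proposition 10 repeatedly, starting from that contact. The number of contacts down to $t_j^++K\sigma_j$ lies between

$$\frac{\log(1/\sigma_j)}{\log(1/(\varrho-\varepsilon))}-O(1)\qquad\text{and}\qquad\frac{\log(1/\sigma_j)}{\log(1/(\varrho+\varepsilon))}+O(1).$$

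On $[t_++r_1/2,\,t_++\eta]$ the function $y_j$ converges in $C^2$ to $y$, whose zeros there are nondegenerate. This interval therefore contributes $O(1)$ apexes.

The same count holds at $t_-$, and by Lemma 12 the middle part contributes $O(1)$. Since $\sigma_j\sim\delta_j/(2\nu)$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

## 8. Conclusions, Future Work and Applications

In the narrow or long bends considered here, the drag-free minimum time trajectory reaches steady cornering exactly. It enters and leaves that state through infinitely many apexes, whose ratio depends neither on the vehicle nor on the circuit. Each excursion is asymptotically $\varrho^6\approx1.06\cdot10^{-3}$ times its larger neighbour, so a numerical solver can be expected to resolve only the first few.

For semi-analytical planners, the results rule out an exact finite chain of analytic arcs in the drag-free case. They also rule out any bound on the number of apexes that is uniform as the drag vanishes. They do not prevent accurate approximation by a few arcs.

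The thresholds on the width and on the angle are not explicit, and estimating them is left for future work. So is the extension to acceleration sets that depend on the speed.
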